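# Sharp convergence rates of the viscosity projection method for class $\mathfrak T$ mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and He proved that their viscosity projection method converges strongly when the steps $\alpha_n$ tend to zero and are not summable, and they asked whether it is faster than the viscosity method. We add to their hypotheses a local error bound of order $p\ge1$ and smoothness of order $q\in(1,2]$ of the fixed point set at the solution, which is assumed not to be fixed by the contraction. If $(p,q)=(1,2)$, the steps need not vanish, and small constant steps give linear convergence. Otherwise, for slowly decreasing steps, the error is $O(\alpha_n^\kappa)$ with $\kappa=1/(2p-4+4/q)$, and this exponent is best possible. For such steps, the ratio of this error to that of the viscosity method tends to zero on every problem of the class exactly when $p+2/q<5/2$. Above the threshold it can tend to infinity. For a nonexpansive mapping and slowly decreasing steps we prove, without any error bound, that the residual is $O(\alpha_n)$, and $o(\alpha_n)$ at a smooth solution.

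**Key Words:** Class $\mathfrak T$ mappings, Viscosity projection method, Convergence rate, Error bound, Nonexpansive mapping.

**Mathematics Subject Classification:** 47H09, 47J25, 65K15.

## 1 Introduction and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $P_K$ is the metric projection onto a closed convex set $K$, and $d(\cdot,K)$ is the distance to $K$. For $x,y\in\mathcal H$ put
$$H(x,y)=\{z\in\mathcal H:\langle z-y,x-y\rangle\le0\}.$$
The class $\mathfrak T$ of Bauschke and Combettes [2] consists of the mappings $T:\mathcal H\to\mathcal H$, also called cutters, for which $\operatorname{Fix}(T)\subset H(x,Tx)$ for every $x$. It includes projections, resolvents and subgradient projections.

Let $\{T_n\}_{n\ge0}\subset\mathfrak T$, and suppose that the closed convex set $\mathcal F=\bigcap_n\operatorname{Fix}(T_n)$ is nonempty. Let $f:\mathcal H\to\mathcal H$ be a contraction with constant $\rho\in[0,1)$. We seek the unique point $x^*=P_{\mathcal F}f(x^*)$. Fix $w\in(0,1)$ and $\{\alpha_n\}\subset(0,1)$, and set $S_n=(1-w)I+wT_n$. The viscosity method
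$$y_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)S_ny_n\tag{1}$$
goes back to Halpern [7] and Moudafi [13]; see also Xu [16] and Maingé [12]. Dong and He [4] introduced the viscosity projection method
$$x_{n+1}=\alpha_nP_{H(x_n,S_nx_n)}f(x_n)+(1-\alpha_n)S_nx_n.\tag{2}$$
Their main theorem gives $x_n\to x^*$ under condition (Z) below when $\alpha_n\to0$ and $\sum\alpha_n=\infty$. They also showed that a single step of (2) is at least as good as a step of (1) from the same point. Whether the whole sequence converges faster was left open [4, Remark 4.1].

Method (2) is related to the outer approximation methods of Fukushima [5] and of Gibali, Reich and Zalas [6], which also use vanishing steps. The closest norm estimate known to us is due to Barros, Guigues, Behling and Santos [1]. For Halpern's iteration in Euclidean space, under a Hölder error bound with exponent $1/p$, they obtain the rate $O(\alpha_n^{1/(4p-2)})$. For nonexpansive mappings, residual bounds $O(1/n)$ for iterations of type (1) appear in [8, 10, 15], and $o(1/n)$ is known for second-order schemes [3, 17].

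Smooth constraints are known to help when their gradients or normals are available. Muehlebach and Jordan [14] obtain convergence with constant steps in this way, and Liu and Grimmer [11] obtain accelerated rates. A general cutter supplies only a separating half-space, which may depend discontinuously on the point and on $n$.

We show that (2) nevertheless benefits from smoothness of $\mathcal F$ at the single point $x^*$. Under this assumption and a local error bound, Theorem 2.1 strengthens the convergence theorem of [4] to a linear or power rate. The power rates have larger exponents than the rate in [1], where smoothness is not assumed, and (1) does not attain them in general (Example 4.1). Theorems 2.2 and 2.3 show that the exponents are exact and answer the question of [4]. Section 3 gives residual estimates for nonexpansive mappings that need no error bound.

We write $a_+=\max\{a,0\}$ and use the following conditions.

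**Definition 1.1.** The sequence $\{T_n\}$ satisfies

- condition (Z) if all weak cluster points of every bounded sequence $\{u_n\}$ with $\|u_n-T_nu_n\|\to0$ lie in $\mathcal F$;
- condition $(E_p)$, where $p\ge1$, if there are $c\in(0,1]$ and a neighbourhood of $x^*$ on which $\|x-T_nx\|\ge c\,d(x,\mathcal F)^p$ for all $n$.

**Definition 1.2.** Condition $(S)$ holds if $f(x^*)\ne x^*$ and
$$d(x,\mathcal F)=o(\|x-x^*\|)\quad\text{as }x\to x^*,\ x\in H(f(x^*),x^*).$$
Condition $(S_q)$, where $1<q\le2$, holds if moreover this distance is $O(\|x-x^*\|^q)$.

**Remark 1.1.** The case $f(x^*)=x^*$ is elementary; see (9). Suppose $f(x^*)\neq x^*$ and $\mathcal F=\{\varphi\le0\}$, where $\varphi$ is continuous, convex and negative somewhere. Then $(S)$ holds if $\varphi$ is Fréchet differentiable at $x^*$, and $(S_q)$ holds if the first-order Taylor remainder there is $O(\|x-x^*\|^q)$. In particular, $(S_2)$ holds for finitely many $C^2$ convex inequalities with a Slater point when only one is active at $x^*$. Corners at $x^*$ are excluded.

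**Definition 1.3.** The steps $\{\alpha_n\}$ are *regular* if they are nonincreasing, tend to zero, and satisfy
$$\ell:=\limsup_{n\to\infty}\ell_n<\infty,\qquad\text{where }\ell_n=\frac1{\alpha_{n+1}}-\frac1{\alpha_n}.$$

For example, $\ell=0$ for $\alpha_n=(n+2)^{-s}$ with $0<s<1$, and $\ell=1/A$ for $\alpha_n=A/(n+n_0)$ with $n_0>A>0$. Regular steps are not summable. With $\Lambda=\sup_n\ell_n$, they satisfy
$$\frac{\alpha_n}{\alpha_{n+1}}=1+\ell_n\alpha_n,\qquad \frac{\alpha_i}{\alpha_n}\le\exp\Big(\Lambda\sum_{k=i}^{n-1}\alpha_k\Big)\quad(i\le n).\tag{3}$$

The first lemma is standard.

**Lemma 1.1.** *Let $\lambda>0$ and $\beta,C,E_n\ge0$. Suppose that, for large $n$, $\lambda\alpha_n\le1$ and*
$$E_{n+1}\le(1-\lambda\alpha_n)E_n+C\alpha_n^{1+\beta}.$$
*If $\beta=0$ and $\sum\alpha_n=\infty$, then $\limsup E_n\le C/\lambda$. If the steps are regular and $\beta\ell<\lambda$, then $\limsup E_n/\alpha_n^\beta\le C/(\lambda-\beta\ell)$.*

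*Proof.* For the first claim, iterate $E_{n+1}-C/\lambda\le(1-\lambda\alpha_n)(E_n-C/\lambda)$. For the second, (3) shows that $Q_n=E_n/\alpha_n^\beta$ satisfies
$$Q_{n+1}\le(1-(\lambda-\beta\ell-\delta)\alpha_n)Q_n+(C+\delta)\alpha_n$$
for each small $\delta>0$ and all large $n$. Apply the first claim and let $\delta\to0$. ∎

In all proofs we translate the origin so that $x^*=0$. We put
$$D=\|f(0)\|,\qquad \nu=f(0)/D\ \ (\text{if }D>0),\qquad \sigma(e)=\sup_{z\in\mathcal F}\langle e,z\rangle\ge0.$$
Then $\langle\nu,z\rangle\le0$ on $\mathcal F$. If $Tx=x-re$ with $r>0$ and $\|e\|=1$, the inclusion $\mathcal F\subset H(x,Tx)$ is equivalent to
$$\sigma(e)+r\le\langle e,x\rangle.\tag{4}$$
Consequently $\sigma(e)\le\|x\|$, and for every $x$ and $n$,
$$\|S_nx\|^2\le\|x\|^2-w\|x-T_nx\|^2.\tag{5}$$

**Lemma 1.2.** *Let $e$ range over the unit vectors. Under $(S)$, $\|e-\nu\|\to0$ as $\sigma(e)\to0$. Under $(S_q)$ there is $b>0$ such that*
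$$\sigma(e)\ge b\|e-\nu\|^m,\qquad m=\frac q{q-1}.\tag{6}$$

*Proof.* Let $\theta=\|e-\nu\|>0$, $s>0$ and $z=s(e-\nu)/\theta$. Then $\|z\|=s$, $\langle\nu,z\rangle\le0$ and $\langle e,z\rangle=s\theta/2$. Hence
$$\sigma(e)\ge\langle e,P_{\mathcal F}z\rangle\ge s\theta/2-d(z,\mathcal F).$$
Under $(S)$ we have $d(z,\mathcal F)=o(s)$ uniformly in $e$, which gives the first claim. Under $(S_q)$ take $s=s_0\theta^{1/(q-1)}$. Since $\theta\le2$, a small fixed $s_0$ ensures $d(z,\mathcal F)\le s\theta/4$. This gives (6) with $b=s_0/4$. ∎

Inequality (6) is a dual analogue of the scaling inequalities used by Kerdreux, d'Aspremont and Pokutta [9] for the Frank–Wolfe method on uniformly convex sets.

## 2 Main results

Put $r_n=\|x_n-T_nx_n\|$ and $g_n=f(x_n)-x_n$. When $r_n>0$, also put
$$e_n=\frac{x_n-T_nx_n}{r_n},\qquad h_n=\langle g_n,e_n\rangle,\qquad t_n=g_n-h_ne_n.$$

**Lemma 2.1.** *Let $z_n=\alpha_nf(x_n)+(1-\alpha_n)S_nx_n$. Then $x_{n+1}=P_{H(x_n,S_nx_n)}z_n$, and so $\|x_{n+1}-x^*\|\le\|z_n-x^*\|$. If $r_n>0$, then*
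$$x_{n+1}=z_n-\alpha_n(h_n+wr_n)_+e_n.\tag{7}$$
*If also $h_n+wr_n\ge0$, then*
$$x_{n+1}=x_n+\alpha_nt_n-wr_ne_n.\tag{8}$$

*Proof.* If $r_n=0$, the projection is the identity. Otherwise it is $z\mapsto z-\langle e_n,z-S_nx_n\rangle_+e_n$, and it fixes $0$ by (4). All the formulas follow from
$$\langle e_n,z_n-S_nx_n\rangle=\alpha_n\langle e_n,f(x_n)-S_nx_n\rangle=\alpha_n(h_n+wr_n).\qquad∎$$

**Lemma 2.2.** *Assume (Z). For each $\varepsilon>0$ there is $\bar\alpha>0$ with the following property. If $\sum\alpha_n=\infty$ and $\limsup\alpha_n<\bar\alpha$, then, for any starting points, $\|x_n-x^*\|\le\varepsilon$ and $\|y_n-x^*\|\le\varepsilon$ for all large $n$.*

*Proof.* We use only $\|x_{n+1}\|\le\|z_n\|$, so the argument also covers (1). By (5),
$$\|z_n\|\le(1-(1-\rho)\alpha_n)\|x_n\|+\alpha_nD.\tag{9}$$
This settles the case $D=0$. If $D>0$, Lemma 1.1 shows that $\|x_n\|$ and $\|z_n\|$ are eventually at most $R:=2D/(1-\rho)$. By (5) and convexity of the squared norm,
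$$\begin{aligned}\|z_n\|^2&\le\|\alpha_n(f(x_n)-f(0))+(1-\alpha_n)S_nx_n\|^2+2\alpha_nD\langle\nu,z_n\rangle\\&\le(1-(1-\rho)\alpha_n)\|x_n\|^2-(1-\alpha_n)wr_n^2+2\alpha_nD\langle\nu,z_n\rangle.\end{aligned}\tag{10}$$

Fix $\delta>0$. There are $\tau\in(0,\delta]$ and $n_0$ such that $\langle\nu,x\rangle\le\delta$ whenever $n\ge n_0$, $\|x\|\le R$ and $\|x-T_nx\|\le\tau$. Otherwise there would be a bounded sequence $u_{n_k}$, with increasing indices, such that $\|u_{n_k}-T_{n_k}u_{n_k}\|\to0$ and $\langle\nu,u_{n_k}\rangle>\delta$. Setting $u_n=0$ at the remaining indices would contradict (Z).

Choose $\bar\alpha\le1/2$ with $\bar\alpha(D+2R)\le\delta$ and $4\bar\alpha DR\le w\tau^2$, and let $n$ be large. If $r_n>\tau$, the last two terms of (10) have a nonpositive sum. If $r_n\le\tau$, then
$$\langle\nu,z_n\rangle\le\langle\nu,x_n\rangle+r_n+\alpha_n\|g_n\|\le3\delta.$$
Lemma 1.1 now gives $\limsup\|x_n\|^2\le6D\delta/(1-\rho)$. Take $\delta$ small. ∎

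The next lemma identifies the difference between the two methods. Near a smooth solution, (2) removes the outward component of the viscosity term, while (1) is pushed away from $\mathcal F$ at every step.

**Lemma 2.3.** *Assume $(S)$ and $\sum\alpha_n=\infty$. Assume also that $(E_p)$ holds or that $T_n$ is independent of $n$. There is $\varepsilon_0\in(0,1]$, independent of the steps and starting points, with the following properties.*

(i) *If $\|x_n-x^*\|\le\varepsilon_0$ for all large $n$, then for all large $n$ we have $r_n>0$, $\langle e_n,\nu\rangle\ge1/2$ and $h_n\ge D/2$. In particular, (8) holds.*

(ii) *If $\|y_n-x^*\|\le\varepsilon_0$ for all large $n$, then $d(y_{n+1},\mathcal F)\ge D\alpha_n/2$ for all large $n$.*

*Proof.* By Lemma 1.2, choose $\varepsilon_0\le\min\{1,D/8\}$ so that $\sigma(e)\le\varepsilon_0$ implies $\langle e,\nu\rangle\ge3/4$ for unit vectors $e$. If $(E_p)$ is assumed, take $\varepsilon_0$ so small that it holds on the ball $\|x\|\le\varepsilon_0$. In either case, the fixed points of each $T_n$ in this ball belong to $\mathcal F$.

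(i) For large $n$ we have $\|g_n-D\nu\|\le2\|x_n\|\le D/4$. If $x_n\in\mathcal F$, then
$$\langle\nu,x_{n+1}-x_n\rangle=\alpha_n\langle\nu,g_n\rangle\ge D\alpha_n/2.$$
Since $\{x_n\}$ is bounded, $x_n\notin\mathcal F$ for some arbitrarily large $n$. For such $n$ we have $r_n>0$, and (4) gives $\langle e_n,\nu\rangle\ge3/4$, hence $h_n\ge D/2$. By (8) and (4),
$$\langle e_n,x_{n+1}\rangle=\langle e_n,x_n\rangle-wr_n\ge\sigma(e_n)+(1-w)r_n>\sigma(e_n).$$
Thus $x_{n+1}\notin\mathcal F$, and induction proves (i).

(ii) Repeat the argument with $r_n,e_n,h_n$ computed at $y_n$. The last display becomes
$$\langle e_n,y_{n+1}\rangle=\langle e_n,y_n\rangle-(1-\alpha_n)wr_n+\alpha_nh_n\ge\sigma(e_n)+D\alpha_n/2.\qquad∎$$

For $p\ge1$ and $1<q\le2$ with $(p,q)\ne(1,2)$, define
$$\kappa=\frac1{2p-4+4/q}.$$

**Theorem 2.1.** *Let $\{T_n\}\subset\mathfrak T$ satisfy $\mathcal F\ne\emptyset$ and (Z). Let $\sum\alpha_n=\infty$, and let $\{x_n\}$ be generated by (2) from any $x_0$.*

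(i) *For each $\varepsilon>0$ there is $\bar\alpha>0$ such that $\limsup\alpha_n<\bar\alpha$ implies $\limsup\|x_n-x^*\|\le\varepsilon$. In particular, $x_n\to x^*$ if $\alpha_n\to0$.*

(ii) *Assume $(E_1)$ and $(S_2)$. For each $\mu\in(0,1-\rho)$ there is $\bar\alpha>0$ such that $\limsup\alpha_n<\bar\alpha$ implies*
$$\|x_n-x^*\|=O\Big(\exp\Big(-\mu\sum_{k<n}\alpha_k\Big)\Big).$$
*Thus every constant step below $\bar\alpha$ gives linear convergence.*

(iii) *Assume $(E_p)$ and $(S_q)$ with $(p,q)\ne(1,2)$. If the steps are regular and $\kappa\ell<1-\rho$, then $\|x_n-x^*\|=O(\alpha_n^\kappa)$.*

(iv) *Assume $(E_p)$ and $(S)$. If the steps are regular and $\ell<2p(1-\rho)$, then $\|x_n-x^*\|=o(\alpha_n^{1/(2p)})$.*

*The thresholds $\bar\alpha$ do not depend on $x_0$ or on the steps.*

*Proof.* Part (i) is contained in Lemma 2.2. In the other parts, Lemma 2.2 allows us to apply Lemma 2.3 (i), provided $\bar\alpha$ is small in (ii). We consider only large $n$ and put
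$$\xi_n=\langle\nu,x_n\rangle_+,\qquad\theta_n=\|e_n-\nu\|,\qquad L=D^2+4.$$
We shall estimate the penalty-type function $\|x_n\|^2+\eta_n\xi_n$ for suitable weights $\eta_n$.

Since $t_n$ is the component of $g_n$ orthogonal to $e_n$,
$$\|t_n\|\le\|g_n-De_n\|\le D\theta_n+2\|x_n\|.\tag{11}$$
Hence both $\|t_n\|^2$ and $\theta_n\|t_n\|$ are at most $L(\theta_n^2+\|x_n\|^2)$. From (8),
$$\|x_{n+1}\|^2=\|x_n\|^2+2\alpha_n\langle g_n,x_n\rangle-2(\alpha_nh_n+wr_n)\langle e_n,x_n\rangle+\alpha_n^2\|t_n\|^2+w^2r_n^2.$$
Using (4), $h_n\ge D/2$ and $\langle g_n,x_n\rangle\le D\xi_n-(1-\rho)\|x_n\|^2$, we get
$$\|x_{n+1}\|^2\le(1-2(1-\rho)\alpha_n)\|x_n\|^2+2D\alpha_n\xi_n-D\alpha_n\sigma(e_n)+L\alpha_n^2(\theta_n^2+\|x_n\|^2).\tag{12}$$

Next, $\xi_n\le d(x_n,\mathcal F)$, so $r_n\ge c\xi_n^p$. Also $\langle\nu,t_n\rangle=\langle\nu-e_n,t_n\rangle\le\theta_n\|t_n\|$. Taking the inner product of (8) with $\nu$ gives
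$$\xi_{n+1}\le\xi_n-\frac{wc}2\xi_n^p+L\alpha_n(\theta_n^2+\|x_n\|^2).\tag{13}$$
Here we may take the positive part on the left because $c,\xi_n\le1$ make the right side nonnegative.

Fix $\mu\in(0,1-\rho)$ and put
$$\eta^*=\frac{1-\rho-\mu}{L}<1,\qquad K_0=\frac{4D+4}{wc}>1.$$
Let $\{\eta_n\}$ be nonincreasing, with $\alpha_n\le\eta_n\le\eta^*$ for large $n$, and set $E_n=\|x_n\|^2+\eta_n\xi_n$. Adding $\eta_n$ times (13) to (12) yields
$$E_{n+1}\le(1-2\mu\alpha_n)E_n+\alpha_n(A_n+B_n),\tag{14}$$
where
$$A_n=(2D+2)\,\xi_n\Big(1-\frac{\eta_n\xi_n^{p-1}}{K_0\alpha_n}\Big),\qquad B_n=2L\eta_n\theta_n^2-D\sigma(e_n).$$
If $p=1$ and $\eta_n\ge K_0\alpha_n$, then $A_n\le0$. If $p>1$, then $A_n>0$ forces $\xi_n^{p-1}<K_0\alpha_n/\eta_n$, so
$$A_n\le(2D+2)(K_0\alpha_n/\eta_n)^{1/(p-1)}.\tag{15}$$
Under $(S_q)$ we bound $B_n$ by means of (6). If $m=2$, then $B_n\le0$ whenever $\eta_n\le\bar\eta:=\min\{\eta^*,Db/(2L)\}$. If $m>2$, then $B_n>0$ forces $\theta_n^{m-2}<2L\eta_n/(Db)$, so for a constant $C$,
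$$B_n\le C\eta_n^{m/(m-2)}.\tag{16}$$

It remains to choose the weights.

*Part (ii).* Take $\eta_n=\bar\eta$ and $\bar\alpha\le\bar\eta/K_0$. Then $A_n,B_n\le0$, and (14) gives $E_{n+1}\le\exp(-2\mu\alpha_n)E_n$.

*Part (iii).* Choose $\mu>\kappa\ell$ and put $\beta=2\kappa=1/(p-2/m)$. Take
$$\eta_n=\bar\eta\quad\text{if }m=2,\qquad \eta_n=K_0\alpha_n^{\beta(1-2/m)}\quad\text{if }m>2.$$
These weights are admissible, since $1-\beta(1-2/m)=\beta(p-1)\ge0$. If $p=1$, then $m>2$ and $\eta_n=K_0\alpha_n$, so $A_n\le0$. If $p>1$, then (15) gives $A_n\le C\alpha_n^\beta$. Likewise $B_n\le0$ if $m=2$, and (16) gives $B_n\le C\alpha_n^\beta$ if $m>2$. By (14) and Lemma 1.1, $E_n=O(\alpha_n^\beta)$.

*Part (iv).* Choose $\mu>\ell/(2p)$ and take $\eta_n=K\alpha_n^{1/p}$ with $K\ge K_0$. By (i), (4) and Lemma 1.2, $\theta_n\to0$. Hence $(B_n)_+=o(\alpha_n^{1/p})$. Moreover $A_n\le C_K\alpha_n^{1/p}$, where $C_K=0$ if $p=1$ and $C_K=(2D+2)(K_0/K)^{1/(p-1)}$ otherwise. Lemma 1.1 gives
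$$\limsup_{n\to\infty}\frac{\|x_n\|^2}{\alpha_n^{1/p}}\le\frac{C_K}{2\mu-\ell/p}.$$
Let $K\to\infty$. ∎

**Remark 2.1.** Part (i) contains [4, Theorem 2.1]. For the subgradient projection of one smooth constraint, (8) has the form of the step in [14]. Part (ii) requires no gradient structure or continuity of the mappings $T_n$.

We next compare the two methods on individual problems.

**Theorem 2.2.** *Assume (Z), $(E_p)$ and $(S_q)$ with $p+2/q<5/2$. Let the steps be regular with $\ell<1-\rho$. Then, for all starting points,*
$$\lim_{n\to\infty}\frac{\|x_n-x^*\|}{\|y_n-x^*\|}=0.$$

*Proof.* The inequality $p+2/q<5/2$ means that $(p,q)=(1,2)$ or $\kappa>1$. Condition $(E_p)$ persists when $p$ is increased, so we may arrange that $1<\kappa<\infty$ and $\kappa\ell<1-\rho$. Theorem 2.1 (iii) then gives $\|x_n\|=o(\alpha_n)$. By Lemmas 2.2 and 2.3 (ii), $\|y_n\|\ge D\alpha_n/2$ for large $n$. ∎

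Both the exponent $\kappa$ and the threshold $5/2$ are exact, even for one continuous mapping and a constant $f$.

**Theorem 2.3.** *Let $p\ge1$, $1<q\le2$, $(p,q)\ne(1,2)$ and $w\in(0,1)$. In $\mathbb R^3$ take $f\equiv\nu=(1,0,0)$ and*
$$\mathcal F=\{(a_1,a_2,a_3):a_1+a_2^2/2+|a_3|^q/q\le0\},$$
*so that $x^*=0$ and $(S_q)$ holds. In each of the following cases there is a continuous $T\in\mathfrak T$ with $\operatorname{Fix}(T)=\mathcal F$ such that $T_n\equiv T$ satisfies (Z), $(E_p)$ and the stated property.*

(i) *Given any strictly decreasing regular steps, there is a starting point $x_0=y_0$ for which $\|x_n\|/\alpha_n^\kappa$ stays between two positive constants and $\|y_n\|/\alpha_n\to1/w$.*

(ii) *For every constant step $\alpha_n=2^{-j}$, $j\ge1$, method (2) has a nonconstant orbit of period two. Here $T$ is independent of $j$.*

*Proof.* We first show how to prescribe values of $T$, and then construct the orbits.

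*Step 1: interpolation.* Let $u_j\to0$ be distinct points outside the axis $\mathbb R\nu$. Suppose that unit vectors $e_j$, numbers $r_j>0$ and a constant $c'>0$ satisfy
$$\sigma(e_j)+r_j<\langle e_j,u_j\rangle,\qquad r_j\ge c'd(u_j,\mathcal F)^p.\tag{17}$$
Choose disjoint closed balls $W_j$ centred at $u_j$ and missing the axis, so small that
$$\sigma(e_j)+r_j<\langle e_j,x\rangle,\qquad d(x,\mathcal F)\le2d(u_j,\mathcal F)\qquad(x\in W_j).$$
These balls miss $\mathcal F$ and accumulate only at $0$. Let $\chi_j:\mathbb R^3\to[0,1]$ be continuous and supported in $W_j$, with $\chi_j(u_j)=1$. Define
$$Tx=(1-\chi_j(x))P_{\mathcal F}x+\chi_j(x)(x-r_je_j)\qquad(x\in W_j),$$
and $Tx=P_{\mathcal F}x$ elsewhere.

For $z\in\mathcal F$ and $x\in W_j$, the set $\{y:\langle z-y,x-y\rangle\le0\}$ is a ball containing both $P_{\mathcal F}x$ and $x-r_je_j$. Hence $\mathcal F\subset H(x,Tx)$ for all $x$. On $W_j$ we have $\langle e_j,x-P_{\mathcal F}x\rangle>r_j$, so
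$$\|x-Tx\|\ge r_j\ge2^{-p}c'd(x,\mathcal F)^p.$$
Therefore $\operatorname{Fix}(T)=\mathcal F$, $T\in\mathfrak T$, and $(E_p)$ holds. The mapping is continuous away from $0$ by construction, and at $0$ because $\|Tx\|\le\|x\|$. In finite dimension continuity implies (Z). Finally, $Tu_j=u_j-r_je_j$, and $T=P_{\mathcal F}$ on the axis.

*Step 2: the orbit for $n\ge1$.* Put
$$\beta=2\kappa,\qquad N=4\beta\Lambda/w,\qquad\tau_n=(\alpha_n^{-1}+N)^{-1},\qquad\varepsilon_n=\tau_n^\beta.$$
Since $\tau_n/\tau_{n+1}\le1+\Lambda\tau_n$ and $\varepsilon_n^{p-2/m}=\tau_n$, we have
$$0\le1-\frac{\varepsilon_{n+1}}{\varepsilon_n}\le\beta\Lambda\tau_n\le\min\Big\{\beta\Lambda\alpha_n,\frac w4\Big\},\qquad \varepsilon_n^p\le\alpha_n\varepsilon_n^{2/m}\le(1+N)\varepsilon_n^p.\tag{18}$$
For small $\gamma>0$ and $n\ge1$, define
$$x_n=\gamma\big(\varepsilon_n,\ \varepsilon_n^{1/2},\ (-1)^n\alpha_n\varepsilon_n^{1/m}\big),\qquad v_n=\frac{x_n-x_{n+1}}{\alpha_n},\qquad k_n=\nu-x_n+v_n,$$
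$$e_n=\frac{k_n}{\|k_n\|},\qquad r_n=\frac{\alpha_n\langle v_n,e_n\rangle}w.$$

We verify (17) for these points. Superscripts denote coordinates, and the constants in $O(\cdot)$ are independent of $n$ and $\gamma$. By (18),
$$0\le v_n^{(1)}=O(\gamma\varepsilon_n),\qquad\alpha_nv_n^{(1)}\le w\gamma\varepsilon_n/4,\qquad0\le v_n^{(2)}\le\varepsilon_n^{-1/2}v_n^{(1)}.$$
Both $(-1)^nv_n^{(3)}$ and $(-1)^nk_n^{(3)}$ lie between $(1-\alpha_0)\gamma\varepsilon_n^{1/m}$ and $2\gamma\varepsilon_n^{1/m}$. Also $k_n^{(1)}=1+O(\gamma)$ and $k_n^{(2)}=O(\gamma\varepsilon_n^{1/2})$, so $\|k_n\|=1+O(\gamma)$.

Since $v_n^{(2)}k_n^{(2)}\ge-v_n^{(2)}x_n^{(2)}\ge-\gamma v_n^{(1)}$, the first two coordinates together contribute a nonnegative amount to $\langle v_n,k_n\rangle$ when $\gamma$ is small. Using (18) again, we obtain
$$(1-\alpha_0)\gamma^2\varepsilon_n^p\le wr_n\|k_n\|\le w\gamma\varepsilon_n/4+O(\gamma^2\varepsilon_n).\tag{19}$$
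The function $\sigma$ is positively homogeneous, and $\sigma(1,s_2,s_3)=s_2^2/2+|s_3|^m/m$. Hence
$$\sigma(k_n)=O(\gamma^2\varepsilon_n),\qquad\langle k_n,x_n\rangle=\gamma\varepsilon_n+O(\gamma^2\varepsilon_n).$$
Together with (19), this gives the first inequality in (17) for small $\gamma$.

Next, $\alpha_n\varepsilon_n^{1/m}\le(1+N)\varepsilon_n^{p-1/m}\le(1+N)\varepsilon_n^{1/q}$. Therefore
$$d(x_n,\mathcal F)\le x_n^{(1)}+(x_n^{(2)})^2/2+|x_n^{(3)}|^q/q=O(\varepsilon_n),$$
and (19) gives the second inequality in (17) for each fixed small $\gamma$. The same estimate shows that $\|x_n\|$ is comparable to $\varepsilon_n^{1/2}$, and hence to $\alpha_n^\kappa$.

Suppose that $Tx_n=x_n-r_ne_n$. Then $g_n=k_n-v_n$, $h_n=1+O(\gamma)>0$ and $t_n=-v_n+\langle v_n,e_n\rangle e_n$. Thus (8) sends $x_n$ to $x_n-\alpha_nv_n=x_{n+1}$, as required.

*Step 3: the common starting point.* Write $x_1=a\nu+u$, where $a=\gamma\varepsilon_1$, $u\perp\nu$ and $0<\|u\|=O(\gamma)$. For small $\gamma$, the intermediate value theorem gives $s\in(a/2,a)$ such that
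$$(a-s)(\bar s-a)=\|u\|^2,\qquad\text{where }\bar s=\alpha_0+(1-\alpha_0)s.$$
Let $e_0$ be the unit vector in the direction $\bar s\nu-x_1$. The last equation says that $\langle e_0,x_1-s\nu\rangle=0$. For small $\gamma$ we have $\sigma(e_0)=O(\gamma^2)$ and $s\langle e_0,\nu\rangle\ge\gamma\varepsilon_1/4$. We may therefore choose $r_0>0$ with $\sigma(e_0)+r_0<s\langle e_0,\nu\rangle$.

Put $x_0=y_0=s\nu+wr_0e_0$. Its second coordinate is negative, so the points $x_n$, $n\ge0$, are distinct and lie outside the axis. After decreasing $c'$ if necessary, Step 1 applies to them. For the resulting $T$,
$$S_0x_0=s\nu,\qquad y_1=\bar s\nu,\qquad P_{H(x_0,S_0x_0)}y_1=x_1.$$
By Lemma 2.1 and Step 2, $\{x_n\}$ is the orbit of (2). Since $T=P_{\mathcal F}$ on the axis, $y_n=s_n\nu$ for $n\ge1$, where $s_n>0$ and
$$s_{n+1}=\alpha_n+(1-\alpha_n)(1-w)s_n.$$
As $\alpha_n/\alpha_{n+1}\to1$, it follows that $s_n/\alpha_n\to1/w$. This proves (i).

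*Step 4: constant steps.* For $\alpha_n\equiv2^{-j}$, Step 2 applies with $\Lambda=N=0$ and produces data $(x_n,e_n,r_n)$ of period two. Its estimates are uniform in $j\ge1$, so one $\gamma$ and one $c'$ serve for all $j$. The points of these orbits are distinct and tend to $0$ as $j\to\infty$. Applying Step 1 to all of them proves (ii). ∎

**Remark 2.2.** In Theorem 2.3 (i), the ratio $\|x_n-x^*\|/\|y_n-x^*\|$ is comparable to $\alpha_n^{\kappa-1}$. It stays away from zero if $p+2/q=5/2$, and it tends to infinity if $p+2/q>5/2$. The question in [4] thus has a negative answer in general, and Theorem 2.2 gives the exact range of $(p,q)$ in which the ratio always tends to zero. By Theorem 2.3 (ii), $(1,2)$ is the only pair for which all sufficiently small constant steps are guaranteed to work.

## 3 Deduced results and residual estimates

Let $U:\mathcal H\to\mathcal H$ be quasi-nonexpansive, that is, $\operatorname{Fix}(U)\ne\emptyset$ and $\|Ux-z\|\le\|x-z\|$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}(U)$. In this section
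$$T_n\equiv T=\frac{I+U}2,\qquad S_n\equiv S=\Big(1-\frac w2\Big)I+\frac w2U,\qquad\mathcal F=\operatorname{Fix}(U).$$

**Theorem 3.1.** *If $I-U$ is demiclosed at $0$, then Theorems 2.1 and 2.2 apply, under their respective conditions on smoothness and steps. Condition (Z) is automatic, and $(E_p)$ means that $\|x-Ux\|\ge c\,d(x,\mathcal F)^p$ near $x^*$ for some $c>0$.*

*Proof.* Quasi-nonexpansiveness of $2T-I$ is equivalent to $T\in\mathfrak T$; see [2]. Demiclosedness means that $u_n\rightharpoonup u$ and $u_n-Uu_n\to0$ imply $u=Uu$, and this gives (Z). ∎

For nonexpansive mappings we can estimate the residual without an error bound. The usual argument for (1), recalled in part (iii) below, uses the contractivity of the iteration map. The map in (2) need not even be continuous, so parts (i) and (ii) require other arguments.

**Theorem 3.2.** *Let $U$ be nonexpansive with $\operatorname{Fix}(U)\ne\emptyset$, and let the steps be regular.*

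(i) *If $\ell<1-\rho$, then $\|x_n-Ux_n\|=O(\alpha_n)$.*

(ii) *If $(S)$ holds, then $\|x_n-Ux_n\|=o(\alpha_n)$.*

(iii) *If $f(x^*)\ne x^*$ and $2\ell<1-\rho$, then $\|x_n-Ux_n\|/\|y_n-Uy_n\|$ is bounded for large $n$. If $(S)$ also holds, this ratio tends to zero.*

*Proof.* The mapping $I-U$ is demiclosed, so Lemma 2.2 gives $x_n\to0$ and $y_n\to0$. The mapping $I-T$ is firmly nonexpansive. Hence $d_n=x_n-Tx_n$ satisfies
$$\langle d_i-d_n,x_i-x_n\rangle\ge\|d_i-d_n\|^2.\tag{20}$$

(i) Put
$$u_n=\frac{wd_n}{\alpha_n},\qquad G_n=f(x_n)-Sx_n,\qquad v_n=\frac{x_{n+1}-x_n}{\alpha_n}.$$
Define $\psi(u,G)=(\langle G,u/\|u\|\rangle_+)^2$ for $u\ne0$, and $\psi(0,G)=0$. Let
$$\Psi(u,G)=\|u-G\|^2+\psi(u,G),\qquad\Psi_n=\Psi(u_n,G_n).$$
Since $\{G_n\}$ is bounded, it suffices to bound $\{\Psi_n\}$. We drop the index $n$ from $u_n,G_n,v_n,e_n,\alpha_n$. The letter $C$ denotes constants independent of $n$ and of the number $K\ge1$ chosen below.

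If $u\ne0$, then (7) gives $v=G-\lambda e-u$, where $\lambda=\langle G,e\rangle_+$ and $e=u/\|u\|$. If $u=0$, then $v=G$. In both cases $\|v+u\|\le C$. Put $\tilde u=wd_{n+1}/\alpha$ and $s=\|\tilde u-u\|$. By (20) and (3),
$$\langle v,\tilde u-u\rangle\ge s^2,\qquad s\le\|u\|+C,\qquad u_{n+1}=(1+\ell_n\alpha)\tilde u.\tag{21}$$

Suppose that $\|u\|\ge K$. Differentiation gives
$$\tfrac12\nabla_u\Psi(u,G)=u-G+\frac{\lambda(G-\lambda e)}{\|u\|}=-\Big(1-\frac\lambda{\|u\|}\Big)v.$$
The first-order Taylor remainder of $\psi(\cdot,G)$ from $u$ to $\tilde u$ is at most $Cs^2/\|u\|^2$. For $s\le\|u\|/2$, this holds because its gradient is $C/\|u\|^2$-Lipschitz on the ball of radius $\|u\|/2$ about $u$. For $s>\|u\|/2$, it follows from $0\le\psi\le C$ and $\|\nabla_u\psi(u,G)\|\le C/\|u\|$. Thus, by (21), for large $K$,
$$\Psi(\tilde u,G)-\Psi(u,G)\le-2\Big(1-\frac\lambda{\|u\|}\Big)s^2+\Big(1+\frac C{\|u\|^2}\Big)s^2\le-\frac{s^2}2.\tag{22}$$

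We next pass from $(\tilde u,G)$ to $(u_{n+1},G_{n+1})$. We have
$$G_{n+1}-G=f(x_{n+1})-f(x_n)-\alpha v+\alpha(\tilde u-u),$$
whose norm is at most $C\alpha\|u\|$. Since $u_{n+1}$ is a positive multiple of $\tilde u$,
$$\psi(u_{n+1},G_{n+1})\le\psi(\tilde u,G)+C\alpha\|u\|.$$
Furthermore, $u_{n+1}-G_{n+1}=\tilde u-G+\alpha J$, where
$$J=\ell_n\tilde u+v-(\tilde u-u)-\frac{f(x_{n+1})-f(x_n)}\alpha.$$
The last term has norm at most $\rho\|v\|$. Using $\|v+u\|\le C$ and $\|\tilde u-G-u\|\le s+C$, we obtain
$$\|J\|\le C\|u\|,\qquad\langle\tilde u-G,J\rangle\le-(1-\rho-\ell_n)\|u\|^2+C(1+s)\|u\|.$$
Combine these estimates with (22), and absorb the term $C\alpha s\|u\|$ by Young's inequality. The result is
$$\Psi_{n+1}-\Psi_n\le-2\alpha(1-\rho-\ell_n-C\alpha)\|u\|^2+C\alpha\|u\|.$$
Since $\ell<1-\rho$, we can fix $K$ so that $\Psi_{n+1}\le\Psi_n$ whenever $n$ is large and $\|u_n\|\ge K$. If $\|u_n\|<K$, then (21) bounds $\Psi_{n+1}$ by a constant. Hence $\{\Psi_n\}$ is bounded.

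(ii) By Lemma 2.3, formula (8) holds for large $n$. Lemma 1.2 and (11) give $e_n\to\nu$ and $t_n\to0$. With $R_n=wr_n/\alpha_n$, formula (8) reads
$$x_n-x_{n+1}=\alpha_n(R_ne_n-t_n).$$
Fix $\varepsilon>0$. If $R_k\ge\varepsilon$ for $i\le k<n$, then
$$x_i-x_n=\Big(\sum_{k=i}^{n-1}\alpha_kR_k\Big)(\nu+o(1)),\tag{23}$$
where $o(1)$ tends to zero as $i\to\infty$, uniformly in $n$. Since $\{x_n\}$ is bounded and $\sum\alpha_k=\infty$, we have $R_k<\varepsilon$ infinitely often.

Suppose that $R_n\ge3\varepsilon$ for infinitely many $n$. For each such large $n$, let $i-1$ be the last earlier index with $R_{i-1}<\varepsilon$. Then $i\to\infty$. By (20),
$$r_i\le r_{i-1}+\|x_i-x_{i-1}\|\le2r_{i-1}+o(\alpha_{i-1}).$$
Hence $R_i\le2\varepsilon+o(1)$, and so $i<n$. Now (23) and $x_k\to0$ give $\sum_{k=i}^{n-1}\alpha_k\to0$, whence $\alpha_i/\alpha_n\to1$ by (3). Substituting (23) into (20) gives
$$\langle r_ie_i-r_ne_n,\nu+o(1)\rangle\ge0,$$
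and therefore $r_n\le(1+o(1))r_i$. Thus $R_n\le2\varepsilon+o(1)$, a contradiction. We conclude that $R_n\to0$.

(iii) We use the standard difference estimate for (1); compare [15, 16]. For $\Delta_n=y_{n+1}-y_n$,
$$\|\Delta_{n+1}\|\le(1-(1-\rho)\alpha_{n+1})\|\Delta_n\|+\ell_n\alpha_n^2\|f(y_n)-Sy_n\|.$$
The last norm tends to $D$, and $\alpha_{n+1}/\alpha_n\to1$. Lemma 1.1 therefore yields
$$\limsup_{n\to\infty}\frac{\|\Delta_n\|}{\alpha_n}\le\frac{\ell D}{1-\rho-\ell}<D.$$
Since $\frac w2(y_n-Uy_n)=\alpha_n(f(y_n)-Sy_n)-\Delta_n$, we get $\liminf\|y_n-Uy_n\|/\alpha_n>0$. Now apply (i) and (ii). ∎

**Remark 3.1.** For $\alpha_n=A/(n+n_0)$ with $n_0>A>1/(1-\rho)$, method (2) therefore converges strongly with residual $O(1/n)$ for every nonexpansive mapping that has a fixed point. Under $(S)$ the residual is $o(1/n)$.

## 4 Test examples

We finish with two examples that can be analysed exactly. In both, the steps are any regular sequence, $\mathcal H=\mathbb R^2$ and $f\equiv\nu=(1,0)$.

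**Example 4.1.** *Under $(E_p)$ and $(S_2)$, the viscosity method need not have error $o(\alpha_n^{1/(2p)})$.*

Let $\varphi(a,v)=a+v^2/2$ and $\mathcal F=\{\varphi\le0\}$, so that $x^*=0$. Let $T$ be the identity on $\mathcal F$. Where $\varphi>0$, put
$$T(a,v)=(a,v)-\lambda(1,\zeta),\qquad\zeta=v-\sqrt\varphi,\qquad\lambda=\frac{\min\{\varphi,\varphi^p\}}{2(1+\zeta^2)}.$$
Since
$$\langle(1,\zeta),(a,v)\rangle-\sigma(1,\zeta)=\varphi/2\ge\lambda(1+\zeta^2),$$
(4) shows that $T\in\mathfrak T$. The mapping is continuous and $d(\cdot,\mathcal F)\le\varphi_+$, so (Z), $(E_p)$ and $(S_2)$ hold.

Write $y_n=(a_n,v_n)$ and $\pi_n=(1-\alpha_n)w\lambda(y_n)$, with $\lambda=0$ on $\mathcal F$. As $\pi_n\le(\varphi(y_n)_+)^p$, method (1) gives
$$a_{n+1}-a_n=\alpha_n(1-a_n)-\pi_n,\qquad v_{n+1}-v_n\ge-(\alpha_n+\pi_n)v_n+\pi_n^{1+1/(2p)}.$$
Suppose that $\|y_n\|=o(\alpha_n^{1/(2p)})$. Let $I_n$ be the shortest block of consecutive indices starting at $n$ on which the steps sum to at least $1$. By (3), it has $O(1/\alpha_n)$ elements. Summing the two relations over $I_n$ gives, for large $n$,
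$$\frac12\le\sum_{k\in I_n}\pi_k\le3,\qquad\sum_{k\in I_n}\pi_k^{1+1/(2p)}=o(\alpha_n^{1/(2p)}).$$
By Hölder's inequality, however, the last sum is at least a positive multiple of $\alpha_n^{1/(2p)}$. Hence $\limsup\|y_n\|/\alpha_n^{1/(2p)}>0$ for every $y_0$.

**Example 4.2.** *Condition $(S)$ cannot be omitted from Theorem 3.2 (ii).*

Take $U=-I$, so that $\mathcal F=\{0\}$ and $e_n=x_n/\|x_n\|$. By (7), either
$$x_{n+1}=\alpha_n\nu+(1-\alpha_n)(1-w)x_n,$$
or $\langle\nu,e_n\rangle>0$ and
$$x_{n+1}=(1-w)x_n+\alpha_n(\nu-\langle\nu,e_n\rangle e_n).$$
Both formulas define real analytic maps on $\mathbb R^2\setminus\{0\}$ whose Jacobians have nonzero limits at infinity. Preimages of null sets under these maps are therefore null. So, for almost every $x_0$, no iterate lies on the axis $\mathbb R\nu$.

Suppose that such an orbit satisfies $\|x_n\|=o(\alpha_n)$. Then only the second formula can apply for large $n$, and it forces $e_n\to\nu$. The nonzero second coordinate is then multiplied at step $n$ by
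$$1-w-\alpha_n\langle\nu,e_n\rangle/\|x_n\|\to-\infty,$$
which is impossible. Thus $\|x_n-Ux_n\|=2\|x_n\|$ is not $o(\alpha_n)$.

**Remark 4.1.** By Theorem 2.1 (iv) and Example 4.1, for regular steps with $\ell<2p(1-\rho)$, method (2) has a strictly better guaranteed rate than (1) on every class defined by (Z), $(E_p)$ and $(S_q)$. This remains true when $p+2/q>5/2$, although (2) can then be slower on an individual problem.
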